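# WHEN DOES LEARNING ABOUT SUNSPOTS CONVERGE?

Claude

*Autonomous unpublished manuscript*

Woodford (1990) proved that adaptive learning in the Azariadis economy generically converges with probability one when the sunspot has two states, and left the general case open. We prove convergence for any number of states when the sunspot is reversible, relative risk aversion exceeds one at equilibrium output levels, and either preferences are analytic or equilibria are finite in number. Under Woodford's assumptions on preferences alone, learning converges for every sunspot process and initial condition if and only if no process supports a sunspot equilibrium. Every economy with an indeterminate steady state admits processes for which learning converges with probability zero. If sunspot equilibria exist and preferences are $C^3$, the mean learning dynamics can approximate any given flow on an attracting invariant manifold.

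KEYWORDS: Sunspots, learning, stochastic approximation, global convergence, overlapping generations.

THE CASE FOR TAKING SUNSPOT EQUILIBRIA SERIOUSLY rests in part on a theorem of Woodford (1990, Proposition 4). In the economy of Azariadis (1981), let agents estimate their optimal labor supply separately for each state of a two-state sunspot variable. Then, under a regularity condition, their estimates converge with probability one to a rational expectations equilibrium. If a certain determinant is negative at the monetary steady state, the limit is a sunspot equilibrium, contrary to the selection conjectured by Lucas (1986).

That proof relies on the geometry of the plane. For more states, Woodford reports convergence for perturbations of the two-state case, and observes that limit cycles and chaos have not been excluded. The closest later work known to us is local. Evans and Honkapohja (1994) give conditions for the local stability of Markov sunspot equilibria, and Evans and Honkapohja (2003) find stable ones near an indeterminate steady state. These results do not say whether learning that starts from arbitrary beliefs settles down at all.

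We answer that question in two ways. Theorem 1 extends convergence with probability one to reversible sunspot processes with any number of states, a class that includes every two-state process. It requires a backward-bending labor supply, together with either analytic preferences or finitely many equilibria. It also replaces the determinant condition by one that is necessary and sufficient apart from a borderline case. Theorem 2 considers all sunspot processes and classifies all economies, with no genericity assumption. The economies in which convergence is guaranteed are exactly those in which sunspots can never matter. Theorem 3 shows, for $C^3$ preferences, that in every other economy both limit cycles and chaotic attractors occur.

Several of our tools are borrowed. We use the form of the o.d.e. method due to Benaïm (1999). The Lyapunov function in Theorem 1 is that of Cohen and Grossberg (1983), and the treatment of analytic preferences follows the use of the Łojasiewicz inequality by Tadić (2015) and Benaïm (2016). Theorem 3 is in the spirit of Boldrin and Montrucchio (1986), and uses the method of realizing vector fields on invariant manifolds, which originates with Poláčik and was applied to neural networks by Vakulenko (2000). The new difficulty in Theorems 2 and 3 is that preferences are given. We may choose only transition probabilities, which must be positive and sum to one.

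Section 1 describes the economy and Section 2 the learning process. Section 3 gives the convergence results, Section 4 treats arbitrary sunspot processes, and Section 5 concludes. The longer proofs are in the Appendix.

## 1. STATIONARY EQUILIBRIA AND THEIR OUTPUT LEVELS

An agent born at date $t$ works $n$ when young, sells the output for fiat money, and consumes $c$ when old. The money stock is constant. Utility is $u(c)-v(n)+\varepsilon_t n$. The taste shocks $\varepsilon_t$ are i.i.d. and bounded, with mean zero and positive variance, and are observed after $n$ is chosen. We maintain Woodford's assumptions.

ASSUMPTION (A): *$u$ is $C^2$ on $(0,\infty)$ and $v$ is $C^2$ on $[0,\hat n)$, where $\hat n<\infty$. Moreover $u'>0>u''$, $v'>0$, $v''>0$, $u'(c)\to\infty$ as $c\to0$, and $v'(n)\to\infty$ as $n\to\hat n$.*

A *sunspot process* is a Markov chain $s_t$ on $m$ states, independent of the shocks, whose transition matrix $\Pi=(\pi_{jk})$ has all entries positive. Let $q^*$ be its stationary distribution. Put $U(n)=nu'(n)$, $V(n)=nv'(n)$, and

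$$F_j(n)=\frac1{n_j}\Big[\sum_k\pi_{jk}U(n_k)-V(n_j)\Big],\qquad n\in(0,\hat n)^m. \tag{1.1}$$

An *equilibrium* is a zero of $F$. It is a *sunspot equilibrium* if its coordinates are not all equal. The only other equilibrium is the monetary steady state, whose coordinates all equal the solution $n^*$ of $u'=v'$. We denote this vector by $n^*$ as well.

The function $V$ increases from $0$ to $\infty$, and $V(n)-U(n)$ has the sign of $n-n^*$. Let $\gamma=-U'(n^*)/V'(n^*)$. Then $\gamma>-1$, and

$$DF(n^*)=-\frac{V'(n^*)}{n^*}\,(I+\gamma\Pi). \tag{1.2}$$

The steady state is *indeterminate* if $\gamma>1$, which is Woodford's condition (1.6). His determinant condition is $\det(I+\gamma\Pi)<0$.

We shall need the following condition on preferences, familiar from Azariadis and Guesnerie (1986):

(S) *There exist $c<d$ with $U(c)>V(d)$ and $U(d)<V(c)$.*

Such a pair satisfies $c<n^*<d$. It is a sunspot equilibrium for a suitable two-state process, since $V(c)$ and $V(d)$ lie strictly between $U(d)$ and $U(c)$. Indeterminacy implies (S). Define

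$$J=\{n^*\}\cup\{n: U(d)<V(n)<U(c)\text{ for some pair }c<d\text{ as in (S)}\}.$$

Thus $J=\{n^*\}$ if (S) fails, and $J$ is an open interval otherwise. Each point of $J$ is an equilibrium output level for some process with at most three states.

Following Woodford (Lemmas 1 and 2), we fix bounds $0<\underline n<\bar n<\hat n$ with this property:

(B) *$F_k(n)>0$ if $n_k$ is a smallest coordinate of $n$ and $n_k\le\underline n$. $F_k(n)<0$ if $n_k$ is a largest coordinate, $n_k\ge\bar n$, and no coordinate is below $\underline n$.*

It suffices that $\min_k\pi_{kk}\,u'(\underline n)>v'(\underline n)$ and $v'(\bar n)>u'(\underline n)$. Note that (B) implies $\underline n<n^*<\bar n$. The o.d.e. system

$$\dot n=F(n) \tag{1.3}$$

points strictly inward on the boundary of $D=[\underline n,\bar n]^m$. Let $\Phi_\tau$ be its flow. The next lemma is a dynamic version of the invariant interval argument of Grandmont (1986).

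LEMMA 1: *Every compact invariant set of (1.3) lies in $J^m$ and in the interior of $D$. In particular, some process supports a sunspot equilibrium if and only if (S) holds.*

PROOF: Let $n^-$ and $n^+$ be the least and greatest values taken by any coordinate on the set. Where a coordinate attains either value, its time derivative vanishes. So (B) gives $\underline n<n^-\le n^+<\bar n$. Also, $V(n^+)$ is an average with positive weights of values of $U$ on $[n^-,n^+]$, one of which is $U(n^+)$. The same holds with $n^-$ in place of $n^+$. If $n^-=n^+$, both therefore equal $n^*$.

Suppose $n^-<n^+$. Some $x\in[n^-,n^+]$ has $U(x)\le V(n^-)\le V(x)$, so $x\ge n^*$. If $n^+\le n^*$, then $x=n^+=n^*$ and $U(x)=V(n^+)>V(n^-)$, a contradiction. Hence $n^+>n^*$ and $U(n^+)<V(n^+)$. Since the weights are positive, $U(c)>V(n^+)$ for some $c\in[n^-,n^+]$. Symmetrically, $U(d)<V(n^-)$ for some $d\in[n^-,n^+]$. Then $c<n^*<d$, the pair satisfies (S), and $[n^-,n^+]\subset J$. ∎

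## 2. THE LEARNING PROCESS

Let $n_{jt}$ be the estimate at date $t$ of the optimal labor supply in state $j$. Let $q_{jt}$ be the recorded frequency of that state, and $R_t$ the return on money. Woodford's rule, with gain $h>0$, is

$$\begin{aligned}
q_{jt}&=q_{j,t-1}+t^{-1}\big(1\{s_{t-1}=j\}-q_{j,t-1}\big),\\
n_{jt}&=\Big[n_{j,t-1}+\frac{h\,1\{s_{t-1}=j\}}{t\,q_{j,t-1}}\big(R_tu'(R_tn_{j,t-1})-v'(n_{j,t-1})+\varepsilon_{t-1}\big)\Big]_{\underline n}^{\bar n},\\
R_t&=n_{s_t,t-1}/n_{s_{t-1},t-2}.
\end{aligned}\tag{2.1}$$

The brackets denote truncation to $[\underline n,\bar n]$. An *initial condition* consists of a date $t_0\ge1$, a state $s_{t_0}$, a strictly positive probability vector $q_{t_0}$, and estimates $n_{t_0},n_{t_0-1}\in D$. The date $t_0$ measures the weight that agents give to their initial beliefs. All results hold for every $h$ and all bounds satisfying (B). Unless stated otherwise, they hold for every initial condition.

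Let $L$ be the set of limit points of $n_t$. An *attractor* is a nonempty compact invariant set that attracts a neighborhood of itself uniformly.

LEMMA 2:

*(a) With probability one, $q_t\to q^*$ and $L$ is a compact, connected, invariant, internally chain transitive set of (1.3).*

*(b) If $DF$ has an eigenvalue with positive real part at an equilibrium, then $n_t$ converges to that equilibrium with probability zero.*

*(c) Let $\Lambda$ be an attractor of (1.3) and let $\eta>0$. If $t_0$ is large enough and $(n_{t_0},q_{t_0})$ is close enough to $\Lambda\times\{q^*\}$, then $L\subset\Lambda$ with probability at least $1-\eta$.*

Part (b) is Woodford's Theorem 2, based on Ljung (1977). Its proof is asymptotic and does not involve the initial condition. Parts (a) and (c) are of a standard kind, and are verified for (2.1) in the Appendix.

We use two facts about an internally chain transitive set $L$ (Benaïm (1999, Corollary 5.4 and Proposition 6.4)).

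- If $L$ meets the basin of an attractor, it lies in that attractor.
- Suppose that a continuous function $E$ decreases strictly along nonconstant orbits in $L$, and that its set of values at equilibria in $L$ has empty interior. Then $L$ consists of equilibria, and $E$ is constant on $L$.

## 3. CONVERGENCE WITH MANY STATES

We begin with two results that place no further restriction on preferences.

PROPOSITION 1: *If $\pi_{jj}\ge1/2$ for all $j$, then $n_t\to n^*$ with probability one.*

PROOF: Put $\tilde U=U-V(n^*)$, $\tilde V=V-V(n^*)$, and $W=\tilde V-\tilde U/2$. Then $W^2-\tilde U^2/4=\tilde V(V-U)>0$ except at $n^*$. The stochastic matrix $2\Pi-I$ does not increase norms in $\ell^2(q^*)$. Let $E(n)=\sum_jq_j^*\int_{n^*}^{n_j}xW(x)\,dx$. Applying $W$ and $\tilde U$ coordinatewise, we find along (1.3) that

$$\dot E=\big\langle W,(2\Pi-I)\tilde U/2\big\rangle-\|W\|^2\le\|W\|\big(\|\tilde U\|/2-\|W\|\big).$$

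This is negative except at $n^*$, so $L=\{n^*\}$. ∎

PROPOSITION 2: *If all eigenvalues of $DF(n^*)$ have negative real part, then $n_t\to n^*$ with positive probability.*

PROOF: Run (2.1) from the same initial condition, but draw the sunspots from $(I+\Pi)/2$. This matrix has stationary distribution $q^*$. It satisfies (B) with the same bounds, since it replaces $F_k$ by $(F_k+u'(n_k)-v'(n_k))/2$. By Proposition 1, $(n_t,q_t)\to(n^*,q^*)$ with probability one.

Hence at some fixed large date the hypothesis of Lemma 2(c), for the original matrix and $\Lambda=\{n^*\}$, holds with positive probability. Finite histories have equivalent laws under the two matrices, so it also holds with positive probability under $\Pi$. Now restart the process at that date. ∎

For two states, it follows that Woodford's determinant condition is necessary as well as sufficient, under his regularity assumption, for convergence to a sunspot equilibrium with probability one.

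A process is *reversible* if $q_j^*\pi_{jk}=q_k^*\pi_{kj}$ for all $j,k$. Its eigenvalues are then real. Note that $U'(c)<0$ exactly when relative risk aversion $-cu''(c)/u'(c)$ exceeds one.

THEOREM 1: *Let $\Pi$ be reversible, with any number of states, and let $\lambda$ be its smallest eigenvalue. Suppose that either*

*(i) $U$ is strictly decreasing on $J$ and there are finitely many equilibria; or*

*(ii) $U'<0$ on $J$ and $u,v$ are real analytic.*

*Then $n_t$ converges to an equilibrium with probability one. If $\gamma\lambda<-1$, the limit is a sunspot equilibrium with probability one. If $\gamma\lambda>-1$, it is $n^*$ with positive probability.*

*If in addition all equilibria are hyperbolic, the same conclusions hold for every transition matrix near $\Pi$, reversible or not.*

PROOF: Let

$$E(n)=\frac12\sum_{j,k}q_j^*\pi_{jk}U(n_j)U(n_k)-\sum_jq_j^*\int_{n^*}^{n_j}V(x)U'(x)\,dx.$$

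Reversibility gives

$$\frac{\partial E}{\partial n_j}=q_j^*n_jU'(n_j)F_j(n),\qquad \dot E=\sum_jq_j^*n_jU'(n_j)F_j(n)^2. \tag{3.1}$$

By Lemma 1, $L\subset J^m$, and there $\dot E\le0$. If $\dot E=0$ on a time interval, each $U(n_j)$ is constant on it, and hence so is each $n_j$. Thus $E$ decreases strictly along nonconstant orbits in $L$. Under (i), $L$ is therefore a single equilibrium. The Appendix proves convergence under (ii), and for nearby matrices.

By (1.2), $DF(n^*)$ has a positive eigenvalue if $\gamma\lambda<-1$. All its eigenvalues are negative if $\gamma\lambda>-1$; when $\gamma<0$ this follows from $\gamma>-1$. The signs of the real parts persist near $\Pi$. Lemma 2(b) and Proposition 2 then give the assertions about the limit. ∎

For $m=2$, Woodford needs no monotonicity of $U$, so Theorem 1 does not replace his result there. For larger $m$, the condition $\gamma\lambda<-1$ is weaker than his determinant condition, which requires an odd number of unstable eigenvalues.

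Theorem 1 also covers agents who watch any number of independent two-state sunspots at once, since the joint process is reversible. Under (i) or (ii), with $\gamma>0$, they reach a sunspot equilibrium with probability one as soon as one of these variables has autocorrelation below $-1/\gamma$.

Reversibility cannot be dropped, even with three states. The mechanism is the familiar one of a negative feedback ring (Hastings, Tyson, and Webster (1977)).

PROPOSITION 3: *Let $U$ be strictly decreasing on $J$, let $m\ge3$ be odd, and let*

$$\pi_{jk}=\theta\,1\{k\equiv j+1 \bmod m\}+(1-\theta)/m,\qquad 0<\theta<1.$$

*If $\theta\gamma\cos(\pi/m)>1$, then $n_t$ converges with probability zero.*

PROOF: At an equilibrium, $V(n_j)-V(n_{j+1})=\theta[U(n_{j+1})-U(n_{j+2})]$. So the differences $n_j-n_{j+1}$ either all vanish or alternate in sign around the ring. Since $m$ is odd they vanish, and $n^*$ is the only equilibrium. The matrix $\Pi$ has an eigenvalue with real part $-\theta\cos(\pi/m)$. Apply (1.2) and Lemma 2(a),(b). ∎

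For example, take $u(c)=-c^{-6}/6$ and $v(n)=-\log(2-n)$, so that $n^*=1$ and $\gamma=3$. Consider

$$\Pi_1=\begin{pmatrix}.1&.45&.45\\.45&.1&.45\\.45&.45&.1\end{pmatrix},\qquad \Pi_2=\begin{pmatrix}.1&.8&.1\\.1&.1&.8\\.8&.1&.1\end{pmatrix}.$$

Under $\Pi_1$ we have $\gamma\lambda=-1.05$. Learning converges to a sunspot equilibrium with probability one, although the determinant condition fails. Under $\Pi_2$, whose symmetric part is $\Pi_1$, it converges with probability zero.

## 4. ARBITRARY SUNSPOT PROCESSES

We now fix preferences, assuming only (A), and let the sunspot process vary.

THEOREM 2: *Every economy falls into exactly one of the following cases.*

*(i) Condition (S) fails. Then for every sunspot process, $n_t\to n^*$ with probability one.*

*(ii) Condition (S) holds and $\gamma\le1$. Then for every sunspot process, $n_t\to n^*$ with positive probability. But for some $m$ there is a nonempty open set of processes for each of which suitable initial conditions make the probability that $n_t$ converges arbitrarily small.*

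*(iii) $\gamma>1$. Then for some $m$ there is a nonempty open set of processes for which $n^*$ is the only equilibrium and, from every initial condition, $n_t$ converges with probability zero.*

*In particular, learning converges with probability one for all processes and initial conditions if and only if no process supports a sunspot equilibrium.*

Part (i) follows from Lemmas 1 and 2(a). If $\gamma\le1$, all eigenvalues of $I+\gamma\Pi$ have positive real part, because $\gamma>-1$ and the eigenvalues of $\Pi$ other than $1$ lie inside the unit circle. So Proposition 2 gives the first assertion of (ii). The rest is proved in the Appendix.

The idea is that, under (S), suitable groups of states amplify a change in beliefs as it passes from one state to another. We arrange them in a loop that cancels a small constant disturbance but magnifies a growing one. The first property excludes additional equilibria, and the second makes the remaining one unstable.

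The same construction can produce much more. Let $f$ be a $C^1$ vector field on a closed ball $B\subset\mathbb R^d$. Say that a vector field $G$ *reproduces $f$ within $\eta$* if there are a $C^1$ embedding $e$ of $B$, a constant $c>0$, and a field $\tilde f$ with $\|\tilde f-f\|_{C^1(B)}<\eta$, such that

$$G(e(x))=c\,De(x)\tilde f(x)\quad\text{on }B,$$

and $e$ maps each attractor of $\tilde f$ in the interior of $B$ onto an attractor of $G$.

THEOREM 3: *Suppose that (S) holds and that $u,v$ are $C^3$. For every such $f$ and every $\eta>0$, there are an $m$ and a nonempty open set of $m$-state sunspot processes for which $F$ reproduces $f$ within $\eta$.*

Hyperbolic attractors persist under $C^1$-small perturbations. So in each of these economies, (1.3) has a stable limit cycle for some processes, and a chaotic attractor, such as a suspended solenoid, for others. By Lemma 2(c), beliefs approach that attractor with probability as near one as we wish, from suitable initial conditions. In the case of a cycle, $L$ is then the whole cycle, because $L$ is invariant.

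## 5. CONCLUSION

Convergence of learning with a two-state sunspot does not extend to all finite sunspot processes in any economy where sunspots can matter. Under the hypotheses of Theorem 1, it does extend to all reversible processes.

The processes constructed for Theorems 2 and 3 may have many states, most of them rarely visited, and the motions in Theorem 3 are small and slow. Proposition 3 shows that failure of convergence is not confined to such processes. We have not determined the least number of states needed for failure in a given economy.

## APPENDIX

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### PROOF OF LEMMA 2(a) AND (c)

Let $S_t$ be the vector of the sums, over $t_0<i\le t$, of the variables $1\{s_{i-1}=j,s_i=k\}-q_j^*\pi_{jk}$ and $1\{s_{i-1}=j\}\varepsilon_{i-1}$. Put

$$\rho_t=\sup_{i\ge t}\big(|S_i|/i+|q_i-q^*|+1/i\big).$$

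The vector $t(q_t-q^*)-t_0(q_{t_0}-q^*)$ is a linear function of $S_t$. By the laws of the iterated logarithm for finite chains and bounded martingale differences, $\rho_t=O(t^{-1/3})$ with probability one.

We claim that for each integer $K\ge2$ there is a $C$, independent of the initial condition, such that whenever $\rho_t$ is small enough,

$$\big|n_{t'}-\Phi_{h\log(t'/t)}(n_t)\big|\le C\rho_t\qquad(t\le t'\le Kt). \tag{a.1}$$

All steps in this range are $O(1/t)$. After the first step, we may therefore replace $q_{i-1}$ by $q^*$ and $n_{i-2}$ by $n_{i-1}$ in (2.1), and write the untruncated increment at date $i$ as

$$\frac hi\big[F(n_{i-1})+H(n_{i-1})(S_i-S_{i-1})+O(\rho_t)\big].$$

Here $H$ is a Lipschitz matrix function on $D$. The increments of $H(n_{i-1})/i$ are $O(t^{-2})$. Summation by parts shows that the terms other than $hF(n_{i-1})/i$ sum to $O(\rho_t)$ over any subinterval of $(t,Kt]$.

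Let $y_t=n_t$ and $y_i=y_{i-1}+(h/i)F(y_{i-1})$. For large $t$ this sequence stays in $D$, because $F$ points strictly inward. It also stays within $O(1/t)$ of the orbit in (a.1).

Truncation multiplies each coordinate of $n_i-y_i$ by a number in $[0,1]$. By induction, that coordinate lies in the convex hull of zero and the sums, over intervals ending at $i$, of the differences between the untruncated increments of the two sequences. Hence

$$|n_i-y_i|\le C\rho_t+C\sum_{t<l\le i}|n_{l-1}-y_{l-1}|/l,$$

and Gronwall's inequality gives (a.1).

By (a.1), the interpolation of $n_t$ in the time $h\log t$ is an asymptotic pseudotrajectory of $\Phi$: it tracks the flow, with vanishing error, over every time interval of fixed length. The limit set of a precompact asymptotic pseudotrajectory is internally chain transitive (Benaïm (1999, Theorem 5.7)). This proves (a).

For (c), Lemma 1 lets us choose a compact neighborhood $\Omega\subset D$ of $\Lambda$ that is attracted uniformly. Choose $K$ with $\Phi_{h\log K}(\Omega)\subset\operatorname{int}\Omega$. If $n_{t_0}\in\Omega$ and $\rho_{t_0}$ is small enough, (a.1) gives $n_{K^it_0}\in\Omega$ for all $i$. Then $L$ meets the basin of $\Lambda$, so $L\subset\Lambda$. Finally,

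$$\rho_{t_0}\le C\Big(|q_{t_0}-q^*|+\frac1{t_0}+\sup_{i\ge0}\frac{|S_{t_0+i}|}{t_0+i}\Big).$$

The law of $(S_{t_0+i})_{i\ge0}$ depends only on $s_{t_0}$. So the last term tends to zero in probability as $t_0\to\infty$, uniformly in the initial condition. ∎

### COMPLETION OF THE PROOF OF THEOREM 1

*Analytic preferences.* By Lemma 1 we may assume that $J$ is an open interval. Equilibria are critical points of $E$, so by Sard's theorem their values form a null set. Hence $L$ consists of equilibria and $E$ is constant on $L$. Normalize this constant to zero.

Near $L$, (3.1) gives $|\nabla E|\le C|F|$ and $\dot E\le-c|F|^2$. The inequality of Łojasiewicz (1963), with the compactness of $L$, gives $|E|^\theta\le C|\nabla E|$ near $L$ for some $\theta\in[1/2,1)$.

Let $x_i=n_{2^i}$. Along an orbit segment of fixed duration, $|F|$ changes by at most a constant factor. So (a.1) yields, for large $i$,

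$$E(x_{i+1})\le E(x_i)-c|F(x_i)|^2+C2^{-i/3},\qquad |x_{i+1}-x_i|\le CG_i,$$

where $G_i=|F(x_i)|+2^{-i/6}$. For $C'$ large, $Z_i=E(x_i)+C'2^{-i/3}$ satisfies $Z_i-Z_{i+1}\ge cG_i^2$. Thus $Z_i$ decreases to zero. Also $Z_i^\theta\le CG_i$. By concavity,

$$Z_i^{1-\theta}-Z_{i+1}^{1-\theta}\ge(1-\theta)Z_i^{-\theta}(Z_i-Z_{i+1})\ge cG_i.$$

So $\sum G_i<\infty$, and $x_i$ converges to an equilibrium. By (a.1), so does $n_t$.

*Nearby matrices.* If all equilibria are hyperbolic, they are finite in number. The argument in the text then shows that every internally chain transitive set for $\Pi$ is a single point.

Suppose that $\Pi^i\to\Pi$ and that each $\Pi^i$ has an internally chain transitive set $L_i$ with more than one point. By Lemma 1 the $L_i$ lie in a common compact box, so a subsequence has a Hausdorff limit. The flows converge uniformly on bounded time intervals, so this limit is internally chain transitive for $\Pi$. It is therefore a hyperbolic equilibrium. But such an equilibrium has a neighborhood in which the maximal invariant set of every $C^1$-close field is a single point. This is a contradiction. ∎

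### A CONSTRUCTION OF SUNSPOT PROCESSES

Assume (S). Put $w^*=V(n^*)$ and use the coordinate $w=V(n)-w^*\in(-w^*,\infty)$, which we call the *level* of a state. Define $g(w)=U(n)-w^*$ and $r(w)=V'(n)/n>0$. Then (1.3) becomes

$$\dot w_j=r(w_j)\Big[\sum_k\pi_{jk}\,g(w_k)-w_j\Big]. \tag{b.1}$$

At a rest point, $DF$ is similar to $\operatorname{diag}(r(w_j))\,[\Pi\operatorname{diag}(g'(w_k))-I]$.

The function $g$ is $C^1$, exceeds $-w^*$, and is bounded on $[w_-,\infty)$ for every $w_->-w^*$. Also $g(0)=0$, $g'(0)=-\gamma$, and $g(w)-w$ has the sign of $-w$. We allow zero transition probabilities for now, and remove them by perturbation at the end of each proof.

LEMMA 3: *There are $\theta_1,\theta_2\in(0,1)$ and $a_0<0<b_0$ with*

$$a_0=\theta_1g(b_0),\qquad b_0=\theta_2g(a_0),\qquad \theta_1\theta_2g'(a_0)g'(b_0)<1.$$

*There are also $\alpha,\beta\in(0,1)$ and levels $a,b$ with*

$$a=\alpha g(b),\qquad b=\beta g(a),\qquad g'(a)<0,\qquad \kappa:=\alpha\beta g'(a)g'(b)>1,$$

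*such that $a$ and $g(a)$ lie in $I_0=(g(b_0),g(a_0))$. If $\gamma>1$, one can take $a=b=0$.*

PROOF: By (S) there are $x_0<0<y_0$ with $g(x_0)>y_0$ and $g(y_0)<x_0$. Let $\theta_2=y_0/g(x_0)$, and define $\psi(x)=g(\theta_2g(x))/x$ on $(-w^*,0)$. Then $\psi(x_0)>1$. Since $g>-w^*$, we have $\limsup\psi(x)\le1$ as $x\to-w^*$. By Sard's theorem, choose a regular value $1/\theta_1\in(1,\psi(x_0))$.

Put $\varphi(x)=\theta_1g(\theta_2g(x))=\theta_1x\psi(x)$. At a negative fixed point $x$ of $\varphi$ we have $\varphi'(x)=1+\theta_1x\psi'(x)$. We also have $g(x)>0$ there. Otherwise $y=\theta_2g(x)\le0$ would satisfy $g(y)\ge y\ge g(x)>x$, whereas $g(y)=x/\theta_1<x$.

Let $a_0<x_0$ be the smallest solution of $\psi=1/\theta_1$, and let $b_0=\theta_2g(a_0)$. Then $\psi'(a_0)>0$, so $\varphi'(a_0)<1$. This is the first assertion.

If $\gamma>1$, take $a=b=0$ and $\alpha=\beta\in(1/\gamma,1)$.

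If $\gamma\le1$, then $\psi(0-)=\theta_2\gamma^2<1$. Let $a\in(x_0,0)$ be the largest solution of $\psi=1/\theta_1$, and put $b=\theta_2g(a)$ and $(\alpha,\beta)=(\theta_1,\theta_2)$. Then $\psi'(a)<0$, so $\kappa=\varphi'(a)>1$. On $(a,0)$ we have $\varphi(x)>x$, so $g$ takes neither of the positive values $g(a)$, $g(a_0)$ there. Since $g(0)=0$, it stays below both. Hence $g'(a)\le0$ and $g(a)\le g(a_0)$. Both inequalities are strict, because $\varphi'(a)\ne0$ and $\varphi(a)\ne\varphi(a_0)$. ∎

*The base.* Take three states $0,1,2$. State 0 is absorbing. State 1 moves to state 2 with probability $\theta_1$, and state 2 moves to state 1 with probability $\theta_2$. Otherwise both move to state 0.

Assign these states the *reference levels* $(0,a_0,b_0)$, which form a rest point. It is linearly stable. State 0 contributes the eigenvalue $-r(0)(1+\gamma)$, and the remaining $2\times2$ block has negative trace and positive determinant.

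Every number in $I_0$ is the mean of $g$, at reference levels, under some distribution on the base that gives positive weight to state 0.

*Ports.* We now add states, each with a transition row and a reference level $\bar w_k$. A *port* is a probability distribution $\mu$ on the states with $\sum\mu_kg(\bar w_k)=g(a)$. Its *signal* is $\sum\mu_kg(w_k)-g(a)$. Since $g(a)\in I_0$, there is a *null port* supported on the base. Write $e_i$ for the unit mass at state $i$. New ports are made from old ones by three operations.

1. *Mixing:* take a convex combination of ports. Mixing with the null port *attenuates* a signal.
2. *Amplifying* $\mu$: add a state $i$ with row $\beta\mu+(1-\beta)e_0$ and reference level $b$. Then add a state $i'$ with row $\alpha e_i+(1-\alpha)e_0$ and reference level $a$. The new port is $e_{i'}$.
3. *Inverting* $\mu$: add a state $i$ with row $p\mu+(1-p)\nu$ and reference level $a$. The new port is $e_i$. Here $p>0$ is small, and $\nu$ is a distribution on the base, with $\nu_0>0$, chosen so that $a$ is the rest level of $i$. This is possible because $a\in I_0$.

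When $\gamma>1$ and $a=b=0$, these operations also work with the *short base* consisting of state 0 alone.

*Circuits.* A *circuit* is a finite sequence of operations that leads from input ports to an output port. Hold the base at its reference levels and treat the input signals $\xi$ as given. The added states then have unique rest levels, found in the order of their construction. The resulting output signal is the *static response* $\sigma(\xi)$, and $\sigma(0)=0$.

In the linearized system, the response to inputs proportional to $e^{z\tau}$ is given by a *transfer function* $T(z)$. It is rational, is bounded on $\operatorname{Re}z\ge0$, and satisfies $T(0)=D\sigma(0)$. Transfer functions multiply under composition and average under mixing. With $r_a=r(a)$ and $r_b=r(b)$, the inverter has transfer function $pg'(a)r_a/(z+r_a)$. The amplifier has transfer function $\kappa\chi(z)$, where

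$$\chi(z)=\frac{r_ar_b}{(z+r_a)(z+r_b)}.$$

Suppose that a family of circuits has as many outputs as inputs, and that each output is the last state of an amplifier. We *close* it by taking the inputs to be these outputs. This defines a stochastic matrix for which $\bar w$ is a rest point.

The Jacobian at $\bar w$ is block triangular, with a stable block for the base. Let $A'$ be the block for the added states. With the feedback removed, it is triangular with diagonal entries $-r(\bar w_j)$. The matrix determinant lemma therefore gives

$$\det(zI-A')=\prod_j\big(z+r(\bar w_j)\big)\cdot\det\big(I-T(z)\big), \tag{b.2}$$

where $T$ is the transfer matrix of the family.

### COMPLETION OF THE PROOF OF THEOREM 2

Use the short base if $\gamma>1$, and the full base otherwise.

Mix a port with its inversion, using weights $p'$ and $1-p'$, where $p'=(1-p')p|g'(a)|$. The transfer function is $p'z/(z+r_a)$. Choose $z_0>0$ with $\kappa\chi(z_0)>1$, and append enough amplifiers, at least one, that the resulting transfer function $T_1$ satisfies $T_1(z_0)>1$. Call this circuit a *block*.

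Since $T_1(0)=0$, the static response $\sigma_1$ of a block satisfies $|\sigma_1(\xi)|\le|\xi|/2$ on some interval $|\xi|\le\xi_0$. Let

$$M=\sup_{w>-\alpha w^*}|g(w)-g(a)|<\infty,$$

and choose $\delta\in(0,1)$ with $\delta M\le\xi_0$. Attenuate by $\delta$, apply $N$ blocks in series, and close the circuit. Take $N$ so large that $\delta T_1(z_0)^N>1$. Call the resulting matrix $\Pi^0$. Each of its rows gives positive weight to state 0.

Consider a rest point at which the base is at its reference levels. The last state has level above $-\alpha w^*$, so its signal $\xi$ satisfies $|\xi|\le M$. It also satisfies $\xi=\sigma_1^{\circ N}(\delta\xi)$, so $|\xi|\le2^{-N}|\xi|$. Hence $\xi=0$, and the rest point is $\bar w$.

The function $1-\delta T_1(z)^N$ equals $1$ at $z=0$ and is negative at $z_0$. By (b.2), the Jacobian at $\bar w$ is nonsingular and has a positive eigenvalue.

*Case $\gamma>1$.* Here $\bar w$ is the monetary steady state. At any rest point for $\Pi^0$ we have $w_0=g(w_0)$, so $w_0=0$. Thus $\bar w$ is the only rest point.

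For $\Pi$ near $\Pi^0$ we have $\pi_{j0}\ge c$ for all $j$, so every equilibrium satisfies $V(n_j)\ge cU(n_0)$. Taking $j=0$ gives $v'(n_0)\ge cu'(n_0)$, which bounds $n_0$ away from zero. This bounds $U(n_0)\ge n_0u'(\hat n)$, and hence every $n_j$, away from zero. The $U(n_k)$ are then bounded above, and so are the $V(n_j)$.

All these equilibria therefore lie in one compact set, and they approach $n^*$ as $\Pi\to\Pi^0$. By nonsingularity, $n^*$ is the only equilibrium for $\Pi$ near $\Pi^0$, and it is still linearly unstable. Lemma 2(a),(b), applied to the positive matrices near $\Pi^0$, proves (iii).

*Case $\gamma\le1$.* Choose a small Lyapunov ellipsoid $\mathcal B$ around the reference point of the base. The base field points strictly inward on its boundary and has no other zero in it.

On $\mathcal B$, the number $g(w_0)$ is bounded away from $-w^*$. Every row gives positive weight to state 0, so each sum $\sum_k\pi^0_{jk}g(w_k)$ exceeds some fixed $w_->-w^*$, which we take below all reference levels. Next choose $w_+$ above all values of $g$ on $[w_-,\infty)$ and on the coordinates of $\mathcal B$.

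The field (b.1) points strictly inward on the boundary of the product of $\mathcal B$ with one copy of $[w_-,w_+]$ for each added state. Its only zero in this product is $\bar w$. For positive $\Pi$ near $\Pi^0$, the field still points inward and has a single zero there, which is linearly unstable.

The maximal invariant set in the product is an attractor $\Lambda$. By Lemma 2(c), suitable initial conditions give $L\subset\Lambda$ with probability at least $1-\eta$. By Lemma 2(a),(b), the probability that $L\subset\Lambda$ and $n_t$ converges is zero. This proves (ii). ∎

### PROOF OF THEOREM 3

We use the persistence theorem for invariant manifolds (Fenichel (1971); Hirsch, Pugh, and Shub (1977, Theorem 4.1)). It states that a compact, normally contracting invariant manifold without boundary persists under $C^1$-small perturbations of the field, as a $C^1$-close invariant manifold that is an attractor.

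LEMMA 4: *Let $M(x)$ be a smooth matrix function whose eigenvalues have negative real part for all $x$. Let $f_1,f_2$ be $C^1$ on a compact neighborhood $\Omega$ of $B\times\{0\}$, and let $\eta>0$. There is a $\delta_0>0$ such that the system*

$$\dot x=\delta\tilde f_1(x,y),\qquad \dot y=M(x)y+\delta\tilde f_2(x,y)$$

*reproduces $f_1(\cdot,0)$ within $\eta$ whenever $0<\delta<\delta_0$ and $(\tilde f_1,\tilde f_2)$ is within $\delta_0$ of $(f_1,f_2)$ in $C^1(\Omega)$. The embedded ball lies in the interior of $\Omega$.*

PROOF: Alter the system outside a smaller neighborhood of $B\times\{0\}$ so that it is periodic in $x$, with $M$ still stable. For $\delta=0$, the torus $y=0$ is a normally contracting manifold of rest points. It persists as an attracting graph $y=\zeta(x)$, with $\zeta$ small in $C^1$. The motion on this graph is $\dot x=\delta\tilde f_1(x,\zeta(x))$. An attractor of the flow restricted to an attractor is an attractor of the full flow (Conley (1978)). Being an attractor is a local property, so it is unaffected by the alteration. ∎

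*Step 1: Reduction to quadratic fields.* We treat monomials as new variables, as in Kerner (1981). Translate $B$ so that it excludes the origin. Then $f$ can be approximated in $C^1(B)$ by a polynomial $\sum_{1\le|\iota|\le k}c_\iota x^\iota$ without constant term.

For each multi-index $\iota$ in this sum, choose an $i$ with $\iota_i>0$, and let $\iota'$ be $\iota$ with its $i$th entry lowered by one. With the convention $y_0=1$, consider

$$\dot x=\delta\sum_\iota c_\iota y_\iota,\qquad \dot y_\iota=x_iy_{\iota'}-y_\iota.$$

In the variables $x$ and $y_\iota-x^\iota$, this system has the form in Lemma 4. The matrix $M(x)$ is triangular with diagonal entries $-1$.

Fix a small $\delta$. We obtain a field $P$ on some $\mathbb R^N$, with only linear and quadratic terms, such that every field $C^1$-close to $P$ on a large ball reproduces $f$ within $\eta$ inside that ball. Embeddings can be composed. So it suffices to reproduce a positive multiple of $P$ on that ball, to any accuracy.

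*Step 2: Circuits for linear and quadratic forms.* We use the full base. Now $g$ is $C^2$ and $r$ is $C^1$. By amplifying, inverting, attenuating, and mixing, we can build a circuit whose static response has any prescribed linear part.

The function $g$ is not affine on $[a_0,b_0]$. If it were, it would be linear there, and $\theta_1\theta_2g'(a_0)g'(b_0)$ would equal one. So choose $w^\circ\in(a_0,b_0)\subset I_0$ with $g''(w^\circ)\ne0$.

We add a fourth operation. Given $\mu$, add a state $i$ with row $p\mu+(1-p)\nu$ and reference level $w^\circ$, and form the port $pe_i+(1-p)\nu'$. Suitable distributions $\nu,\nu'$ on the base exist for small $p$, because $w^\circ$ and $g(a)$ lie in $I_0$. The static response is $\sigma(\xi)=p[g(w^\circ+p\xi)-g(w^\circ)]$, so $\sigma''(0)\ne0$.

Attenuating before or after this operation gives circuits with responses $\sigma(\xi/2)$ and $\sigma(\xi)/2$. They have the same transfer function and different second derivatives at zero. Mix each, in equal proportions, with one and the same circuit of slope $-\sigma'(0)/2$. The two results still have different second derivatives, and their common transfer function now vanishes at $z=0$.

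Feed these two outputs into a circuit with linear part $\xi_1-\xi_2$. Its two transfer functions sum to zero at $z=0$. So the final static response is a nonzero multiple of $\xi^2$, up to $o(\xi^2)$, and the final transfer function is $O(z^2)$.

Squares of linear forms span the quadratic forms. Hence, for any quadratic form $Q$ on $\mathbb R^N$, there is a circuit with

$$\sigma(\xi)=Q(\xi)+o(|\xi|^2),\qquad T(z)=O(z^2). \tag{c.1}$$

On $\operatorname{Re}z\ge0$ we have $|\chi(z)|<1$ except at $z=0$, and $\chi\to0$ at infinity. The function $1-\chi$ has a simple zero at $z=0$. So $T/(1-\chi)$ is bounded and continuous on this half-plane, and vanishes at zero.

Appending an amplifier followed by attenuation by $1/\kappa$ preserves (c.1) and multiplies $T$ by $\chi$. Repeating this, we may also require that

$$\sup_{\operatorname{Re}z\ge0}\big|T(z)/(1-\chi(z))\big|\ \text{ be as small as we wish.} \tag{c.2}$$

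*Step 3: Closing the circuit.* Take $N$ amplifiers, with last states $o_1,\dots,o_N$. Write the static response of an amplifier as $\kappa\xi+\kappa_2\xi^2+o(\xi^2)$. Choose linear forms $\ell_i$ and quadratic forms $Q_i$ such that

$$-X_i+\kappa\ell_i(X)+(\kappa-1)Q_i(X)+\kappa_2\kappa^{-2}X_i^2=P_i(X). \tag{c.3}$$

From the inputs $e_{o_1},\dots,e_{o_N}$, build ports $\mu_i'$ whose responses have linear parts $\ell_i$. Also build ports $\mu_i''$ that satisfy (c.1) and (c.2) for $Q_i$. Feed the $i$th amplifier with the port

$$(1-\delta)\big[\kappa^{-1}e_{o_i}+(1-\kappa^{-1})\mu_i''\big]+\delta\mu_i'.$$

This defines a stochastic matrix $\Pi^\delta$ that is affine in $\delta$ and has rest point $\bar w$. By (c.3), when the input signals are $\delta X$, the static output signals are

$$\delta X+\delta^2P(X)+o(\delta^2). \tag{c.4}$$

Let $T$ be the transfer matrix of the ports $\mu_i''$. At $\delta=0$, the transfer matrix of the whole loop is $\mathcal T=\chi[I+(\kappa-1)T]$. So

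$$I-\mathcal T=(1-\chi)(I-\Theta),\qquad \Theta=\frac{(\kappa-1)\chi T}{1-\chi}.$$

Here $\Theta(0)=0$, and by (c.2) we may assume $\|\Theta\|\le1/2$ on $\operatorname{Re}z\ge0$.

Let $A$ be the Jacobian at $\bar w$ for $\delta=0$. By (b.2), zero is an eigenvalue of $A$ of multiplicity $N$, and all other eigenvalues have negative real part. Since $\mathcal T(0)=I$, the kernel of $A$ has dimension $N$. It is parametrized by the linearized signals $X_i=g'(a)Y_{o_i}$, and we write its elements as $Y(X)$. Let $\operatorname{pr}$ be the spectral projection onto it.

*Step 4: The motion on the invariant manifold.* Put $w=\bar w+\delta Y$. By Taylor's theorem, (b.1) for $\Pi^\delta$ becomes

$$\dot Y=AY+\delta G_\delta(Y),$$

where $G_\delta$ converges to a field $G_0$ in $C^1$ on compact sets. The same holds, uniformly and with the same limit, for all stochastic matrices within $\delta^3$ of $\Pi^\delta$. These include a nonempty open set of positive matrices. By Lemma 4, for small $\delta$ they all reproduce the field $\operatorname{pr}G_0$ on $\ker A$, on any given ball and to any given accuracy.

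It remains to identify this field. Define $w^\delta$ as follows. The base is at its reference levels, each $o_i$ is at the level near $a$ with signal $\delta X_i$, and all other states are at rest given these. Then $Y^\delta=(w^\delta-\bar w)/\delta\to Y(X)$.

By (c.4), the field (b.1) at $w^\delta$ equals $\delta^2y+o(\delta^2)$, where $y_{o_i}=r_aP_i(X)/g'(a)$ and the other coordinates of $y$ vanish. Thus

$$AY^\delta+\delta G_\delta(Y^\delta)=\delta y+o(\delta).$$

Apply $\operatorname{pr}$, divide by $\delta$, and let $\delta\to0$. This gives

$$\operatorname{pr}G_0(Y(X))=\operatorname{pr}y=\lim_{z\to0}z(zI-A)^{-1}y.$$

The linearized signals $\xi$ of $(zI-A)^{-1}y$ solve

$$\xi=\mathcal T(z)\xi+\frac{r_a}{z+r_a}P(X).$$

Since $\Theta(0)=0$ and $1-\chi(z)=(r_a^{-1}+r_b^{-1})z+O(z^2)$, we obtain

$$z\xi\to(r_a^{-1}+r_b^{-1})^{-1}P(X).$$

So in the coordinates $X$, the field $\operatorname{pr}G_0$ is a positive multiple of $P$. With Step 1, this proves the theorem. ∎
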